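# Critical Moments for Emulation in Networked Control Systems with Stochastic Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which stochastic scheduling protocols preserve stability in probability under sufficiently fast transmission. We consider linear protocols with finitely many modes and outcomes that are stable in some moment, and denote by $s^*$ the supremum of their stable moments. For deterministic transmission times, the threshold is $s^*=1/2$. Above it, every globally Lipschitz, globally exponentially stable loop has a positive maximally allowable transmission interval (MATI). Below it, no such loop has one, provided that its linearization satisfies an observability condition. For memoryless irreducible protocols, the negative result covers every stable linear loop with a nonzero transfer function through the network. The instability is almost sure and is produced by non-constant intervals of bounded ratio. If the transmission times may react to past channel outcomes, the threshold is $b/(1+b)$ for intervals in $[\tau^b,\tau]$ with $b>1$, and it is $1$ if the MATI must not depend on the minimal interval. The positive results also hold for nonlinear protocols with Hölder Lyapunov functions. Equality at a threshold is settled only in one family of examples.

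## 1. Introduction

In the emulation approach to networked control systems (NCSs), a controller is designed without the network and then implemented over it. For deterministic networks, the approach rests on a separation principle. An exponentially stable protocol with a Lipschitz Lyapunov function can be combined with any robustly stable loop, provided that the maximally allowable transmission interval (MATI) is small enough [2, 3, 4]. Sufficient conditions for random transmission times and dropouts are given in [5, 6, 7].

Ren et al. [1] introduced a general class of stochastic protocols in which a failed transmission may amplify the network-induced error. The protocol's Lyapunov function is multiplied by at most $\rho<1$ with probability $P_{\rm s}$, and by at most $\lambda\ge1$ with probability $P_{\rm f}=1-P_{\rm s}$. The protocol is then uniformly globally asymptotically stable in probability (UGASp) if $P_{\rm s}\rho+P_{\rm f}\lambda<1$. Their MATI for the closed loop, however, requires $P_{\rm s}\rho^2+P_{\rm f}\lambda^2<1$. This leaves open whether a stable stochastic protocol is enough for emulation and, if not, which property is needed.

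We answer both questions for exponentially stable loops. Stability of the protocol is not enough, and the relevant exponent is $1/2$.

First, with deterministic transmission times, every globally Lipschitz, globally exponentially stable loop has a positive MATI if the protocol is stable in a moment greater than $1/2$ (Theorem 1). For a Lipschitz protocol Lyapunov function with linear bounds, it suffices that
$$P_{\rm s}\sqrt\rho+P_{\rm f}\sqrt\lambda<1 .$$

Second, a stable linear protocol with critical moment below $1/2$ admits no MATI for *any* such loop whose linearization meets an observability condition (Theorem 2). The plant is therefore not chosen adversarially. For linear loops, suitable non-constant intervals give almost sure exponential divergence, at a rate that tends to infinity as the intervals shrink.

Third, the threshold rises continuously from $1/2$ to $1$ when the transmission times may react to the channel and their range widens (Corollary 1). Deterministic times and the causal times allowed by the usual hybrid model thus lead to different stability conditions.

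The mechanism has a heuristic description. An interval of length $T$ creates an error of order $T|x|$. The protocol amplifies it by a factor $Z$ with tail $\mathbf P\{Z>z\}\approx z^{-s^*}$ [8], and the state then moves by about $T^2Z|x|$. Displacements comparable to $|x|$ have probability about $T^{2s^*}$ per step, while the nominal decay per step is of order $T$.

The closest mathematical precedent is the law $T^{2s^*}$ for the Lyapunov exponent of certain positive $2\times2$ random matrices. It was predicted by Derrida and Hilhorst [9] and proved under regularity assumptions in [10]. Havret [11] gives further bounds, including upper bounds for larger matrices. This law already suggests the exponent $1/2$ for a positive scalar loop. A general feedback loop has no positivity, and its bursts may push the state toward the origin. We overcome this by drawing the reciprocals of the intervals from arcsine laws. Altschuler and Parrilo [12] combined the equalization property of these laws with martingale arguments to accelerate gradient descent. We use the same idea to limit the contraction that bursts can cause.

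Section 2 collects preliminaries, and Section 3 gives the model. Protocols are studied in Section 4, and the main results are stated in Section 5. Sections 6 and 7 contain a case study and examples. Section 8 concludes, and the appendices prove the two theorems.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For $s\in(0,1]$, we often use $|u+v|^s\le|u|^s+|v|^s$.

A family of random solutions $\xi$ is *UGASp* if the following hold uniformly over the family, for all $\varepsilon,p>0$.

1. There is $r>0$ such that $|\xi(0)|\le r$ implies $\mathbf P\{\sup_t|\xi(t)|\ge\varepsilon\}\le p$.
2. For every $r>0$ there are $r',t'$ such that $|\xi(0)|\le r$ implies $\mathbf P\{\sup_t|\xi(t)|\ge r'\}\le p$ and $\mathbf P\{\sup_{t\ge t'}|\xi(t)|\ge\varepsilon\}\le p$.

For random sequences, $X_k\preceq Y_k$ means that $\limsup_n\frac1n\sum_{k<n}(X_k-Y_k)\le0$ almost surely. Given a filtration $(\mathfrak F_k)$, we write $\mathbf E_k$ and $\mathbf P_k$ for conditioning on $\mathfrak F_k$. Two classical facts are needed.

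**(F1)** If $X_k$ is $\mathfrak F_{k+m}$-measurable for a fixed $m$ and $\sup_k\mathbf EX_k^2<\infty$, then $X_k\preceq\mathbf E_kX_k\preceq X_k$. This is the martingale strong law [13], applied along residue classes modulo $m$.

**(F2)** Let $X=x_2\sin^2\phi+x_1\cos^2\phi$, where $0<x_1<x_2$ and $\phi$ is uniform on $[0,\pi/2]$. This is the arcsine law on $[x_1,x_2]$. For every real $\zeta$ (see [14]),
$$\mathbf E\log|X+\zeta|\ge\log\frac{x_2-x_1}{4},\qquad \mathbf E\log X=2\log\frac{\sqrt{x_1}+\sqrt{x_2}}2 .$$

## 3. Stochastic Model for NCS

Let $x\in\mathbb R^{n_x}$ collect the plant and controller states, and let $y\in\mathbb R^{n_e}$ collect all transmitted signals. The *loop* is
$$\dot x=F(x,\hat y),\qquad y=G(x),$$
where $F$ and $G$ are continuously differentiable and vanish at the origin. The received value $\hat y$ is held constant between transmissions. With $e:=\hat y-y$, the flow is
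$$\dot x=f(x,e):=F(x,G(x)+e),\qquad \dot e=g(x,e):=-DG(x)f(x,e).\tag{1}$$
Put $\xi:=(x,e)$, $A:=\partial_xf(0,0)$, $B:=\partial_ef(0,0)$ and $C:=DG(0)$.

Let $t_0=0$. At each transmission time $t_k$, $k\ge1$, the *protocol* acts by
$$e^+=\mathbf h(\theta,e,\upsilon_k),\qquad\theta^+=\psi(\theta,\upsilon_k),\tag{2}$$
where the $\upsilon_k$ are i.i.d. The mode $\theta\in\Theta$ may hold a round-robin counter or the state of a Markov channel. The values just after $t_k$ are denoted by $x_k,e_k,\theta_k$.

The intervals $T_k:=t_{k+1}-t_k$ satisfy
$$0<\tau_{\rm miati}\le T_k\le\tau_{\rm mati}.\tag{3}$$
The timing is *deterministic* if $(T_k)$ is a fixed sequence. It is *causal* if, for the given initial state, $T_k$ is a function of $\upsilon_1,\dots,\upsilon_k$.

**Remark 1.** The networks considered in [1] have deterministic timing, whereas the solutions of the hybrid model in [1] include all causal timings. We treat the two classes separately. □

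## 4. Stochastic Scheduling Protocols

### 4.1. Order and critical moment

The next definition adds a Hölder exponent to the Lyapunov condition of [1, Definition 2].

**Definition 1.** The protocol (2) has *order* $s\in(0,1]$ if there are a function $W$ with $W(\theta,0)=0$ and constants $K\ge1$ and $\bar\rho\in[0,1)$ such that, for all $\theta,e,e'$,
$$W(\theta,e)\ge|e|^s,\qquad |W(\theta,e)-W(\theta,e')|\le K|e-e'|^s,\qquad \mathbf EW(\theta^+,e^+)\le\bar\rho W(\theta,e).$$

**Definition 2.** The protocol is *linear* if $\mathbf h(\theta,e,\upsilon)=M(\theta,\upsilon)e$, the set $\Theta$ is finite, $\upsilon$ takes finitely many values with positive probabilities, and the chain $(\theta_k)$ is irreducible. Put $M_k:=M(\theta_{k-1},\upsilon_k)$, $\Pi_n:=M_n\cdots M_1$ and $\Pi_0:=I$. The *critical moment* is
$$s^*:=\sup\Big\{s>0:\ \limsup_{n}\tfrac1n\log\max_\theta\mathbf E_\theta\|\Pi_n\|^s<0\Big\},$$
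where the subscript $\theta$ indicates the initial mode and $\sup\emptyset:=0$.

**Proposition 1.**

(i) Let $W_0(\theta,\cdot)$ be globally Lipschitz uniformly in $\theta$, with $W_0(\theta,0)=0$ and $W_0\ge|e|$. Suppose that a transmission multiplies $W_0$ by at most $\rho$ with probability $P_{\rm s}$, and by at most $\lambda$ otherwise. Then the protocol has every order $s\in(0,1]$ with $P_{\rm s}\rho^s+P_{\rm f}\lambda^s<1$.

(ii) A linear protocol has every order $s\in(0,1]$ with $s<s^*$.

*Proof.* For (i), take $W=W_0^s$. For (ii), Jensen's inequality shows that $\mathbf E_\theta\|\Pi_n\|^s$ decays exponentially. Hence $W(\theta,e):=\sum_{n\ge0}\mathbf E_\theta|\Pi_ne|^s$ satisfies the first two inequalities for some $K$. Moreover, $\mathbf EW(\theta^+,e^+)=W(\theta,e)-|e|^s\le(1-1/K)W(\theta,e)$. ∎

In particular, every linear protocol with $s^*>0$ has a Lyapunov function that contracts in the mean, as required of UGASp protocols in [1].

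### 4.2. Expanding directions

Consider a linear protocol and a number $\sigma\in[1/2,1)$ with $0<s^*<\sigma$. Define the *tame subspaces*
$$\mathcal T_\theta:=\Big\{e:\ \limsup_n\tfrac1n\log\mathbf E_\theta|\Pi_ne|^\sigma\le0\Big\},\qquad\mathcal T:=\bigcap_\theta\mathcal T_\theta .$$
They are linear subspaces, and $M(\theta,\upsilon)\mathcal T_\theta\subset\mathcal T_{\psi(\theta,\upsilon)}$. Let $P_\theta$ be the orthogonal projection onto $\mathcal T_\theta$, and put $Q_\theta:=I-P_\theta$.

**Proposition 2.** The subspace $\mathcal T$ is proper. Let $s_1\in(s^*,\sigma)$ be sufficiently close to $\sigma$, and let $s_2\in(s_1,\sigma)$. Then there are constants $K\ge1$ and $\gamma\in(0,1)$, and functions $N_i(\theta,e)\in[0,K|e|^{s_i}]$, $i=1,2$, such that
$$N_1(\theta,e)\ge|Q_\theta e|^{s_1},\qquad \mathbf EN_1(\theta^+,e^+)\ge(1+5\gamma)N_1(\theta,e),\tag{4}$$
$$\mathbf EN_2(\theta^+,e^+)\le N_2(\theta,e)-|e|^{s_2}+K|Q_\theta e|^{s_2}.\tag{5}$$
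Each $N_i(\theta,\cdot)$ is even, subadditive and homogeneous of degree $s_i$. In addition, $N_1(\theta,\cdot)$ is a finite maximum of finite sums of functions $|Ye|^{s_1}$, with matrices $Y$.

*Proof.* The sequence $a_n:=\max_\theta\mathbf E_\theta\|\Pi_nP_\theta\|^\sigma$ grows at most subexponentially. Apply Hölder's inequality between $\sigma$ and an exponent below $s^*$. It shows that $\mathbf E_\theta\|\Pi_nP_\theta\|^{s}$ decays exponentially for every $s\in(s^*,\sigma)$. If every $P_\theta$ were the identity, this would contradict the definition of $s^*$. Thus $\mathcal T$ is proper.

The same decay allows us to define
$$N_2(\theta,e):=\sum_{n\ge0}\mathbf E_\theta|\Pi_nP_\theta e|^{s_2}.$$
Splitting $e=P_\theta e+Q_\theta e$ and using invariance, we bound $\mathbf EN_2(\theta^+,e^+)$ by $N_2(\theta,e)-|P_\theta e|^{s_2}$ plus a multiple of $|Q_\theta e|^{s_2}$. This gives (5).

Invariance also gives
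$$P_{\theta_n}\Pi_ne=\Pi_nP_\theta e+\sum_{j=1}^nM_n\cdots M_{j+1}P_{\theta_j}M_jQ_{\theta_{j-1}}\Pi_{j-1}e .$$
If $\mathbf E_\theta|Q_{\theta_n}\Pi_ne|^\sigma$ is bounded in $n$, the Markov property therefore bounds $\mathbf E_\theta|\Pi_ne|^\sigma$ by a multiple of $1+a_0+\dots+a_n$. In that case $e\in\mathcal T_\theta$. So this sequence is unbounded for every unit vector $e\perp\mathcal T_\theta$.

By compactness, there is $m$ such that $\max_{1\le j\le m}\mathbf E_\theta|Q_{\theta_j}\Pi_je|^\sigma>3$ for all such $\theta$ and $e$. Since $Q_{\theta_j}\Pi_jP_\theta=0$, continuity in the exponent yields, for $s_1$ near $\sigma$,
$$\max_{1\le j\le m}\mathbf E_\theta|Q_{\theta_j}\Pi_je|^{s_1}\ge2|Q_\theta e|^{s_1}\quad\text{for all }\theta,e.\tag{6}$$
Define $\gamma$ by $(1+5\gamma)^m=2$, and put
$$N_1(\theta,e):=\max_{0\le j<m}(1+5\gamma)^{-j}\,\mathbf E_\theta|Q_{\theta_j}\Pi_je|^{s_1}.$$
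Then $\mathbf EN_1(\theta^+,e^+)$ is at least $1+5\gamma$ times the same maximum taken over $1\le j\le m$. By (6), that maximum also dominates the term $j=0$. This proves (4). ∎

## 5. Stability Analysis

### 5.1. Stability above the threshold

**Assumption 1.** There are a locally Lipschitz function $V$ and constants $\bar c,\alpha,\beta,L>0$ such that, for all $e$ and almost all $x$,
$$|x|\le V(x)\le\bar c|x|,\qquad\langle\nabla V(x),f(x,e)\rangle\le-\alpha V(x)+\beta|e|,\qquad|g(x,e)|\le L(|x|+|e|).$$

Assumption 1 holds if $F,G$ are globally Lipschitz and $\dot x=f(x,0)$ is globally exponentially stable. Indeed, [15, Theorem 4.14] then gives a Lyapunov function with quadratic bounds, quadratic decay and a linearly bounded gradient. A multiple of its square root serves as $V$. Unlike the hypotheses of [1], Assumption 1 excludes slower than exponential decay. It implies that $A$ is Hurwitz.

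**Theorem 1.** Let Assumption 1 hold, and let the protocol, linear or not, have order $s\in(1/2,1]$. Put $\tau:=\tau_{\rm mati}$, $\varrho:=\sqrt{(1+\bar\rho)/2}$ and
$$\Delta:=\begin{cases}\tau^{2s-1}&\text{for deterministic timing},\\ \tau^{s}\,\tau_{\rm miati}^{\,s-1}&\text{for causal timing}.\end{cases}$$
Suppose that
$$(\beta+L)\tau\le\tfrac12,\qquad\alpha\tau\le1-\varrho,\qquad K(2L\tau)^s\le1-\varrho^2,\qquad\Delta\le\frac{\alpha s(1-\varrho)}{8K(4\beta L)^s}.\tag{7}$$
Then there is $\bar K$, which may depend on the bounds in (3), such that every timing of the given class satisfies
$$\mathbf E\sup_{t\ge0}e^{\alpha st/4}|\xi(t)|^s\le\bar K|\xi(0)|^s.\tag{8}$$
In particular, the system (1)–(3) is UGASp.

*Proof.* See Appendix A. ∎

### 5.2. Instability below the threshold

The next assumption says that errors reach the loop and that the loop excites the expanding directions of the protocol.

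**Assumption 2** (at level $\sigma$).

(i) For every $\theta$ and $e\ne0$, there is $n\ge0$ with $\mathbf P_\theta\{B\Pi_ne\ne0\}>0$.

(ii) If $CA^jx\in\mathcal T$ for all $j\ge0$, then $x=0$.

Item (i) holds if $B$ has full column rank. Item (ii) holds if $(w^\top C,A)$ is observable for some $w\perp\mathcal T$. Since $\mathcal T$ is proper, Assumption 2 holds for generic $(A,B,C)$ when $n_x\ge n_e$. It involves no condition on the sign or size of any gain.

**Theorem 2.** Let the protocol be linear with $0<s^*<\sigma$, where $\sigma\in[1/2,1)$. Let $A$ be Hurwitz, and let Assumption 2 hold at level $\sigma$. Then there are $R>1$ and $c,\tau_0>0$ with the following property. For any $\tau\in(0,\tau_0]$, set $\tau_{\rm mati}=\tau$ and consider

- deterministic timings with $\tau_{\rm miati}=\tau/R$, if $\sigma=1/2$;
- causal timings with $\tau_{\rm miati}=\tau^{\sigma/(1-\sigma)}$, if $\sigma>1/2$.

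(i) If the loop is linear, then for every initial state with $x_0\ne0$ there is such a timing for which
$$\liminf_{k\to\infty}\frac{\log|x_k|}{t_k}\ge\tau^{-c}\quad\text{almost surely}.$$

(ii) For a general loop, there is a ball about the origin, depending on $\tau$, with the following property. For every initial state in it with $x_0\ne0$, some such timing makes the solution leave the ball almost surely.

In both cases the system (1)–(3) is not UGASp.

*Proof.* See Appendix B. ∎

For each row of the following table, we say that *a MATI exists* if the system is UGASp for all sufficiently small $\tau_{\rm mati}$ and all values of $\tau_{\rm miati}$ allowed in that row.

| Timing | $\tau_{\rm miati}$ | Threshold $\sigma_{\rm c}$ |
|---|---|---|
| deterministic | arbitrary | $1/2$ |
| causal | $\tau_{\rm mati}^{\,b}$, with $b>1$ fixed | $b/(1+b)$ |
| causal | arbitrary | $1$ |

**Corollary 1.** Let Assumption 1 hold, and let the protocol be linear with $s^*>0$. In each row, a MATI exists if $s^*>\sigma_{\rm c}$. No MATI exists if $s^*<\sigma_{\rm c}$ and Assumption 2 holds. Here Assumption 2 is taken at level $\sigma_{\rm c}$ in the first two rows, and at some level $\sigma\in(\max\{s^*,1/2\},1)$ in the third.

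*Proof.* Suppose that $s^*>\sigma_{\rm c}$. Choose $s\in(\sigma_{\rm c},\min\{s^*,1\})$ in the first two rows, and $s=1$ in the third. By Proposition 1, the protocol has order $s$. In the three rows, $\Delta$ equals $\tau^{2s-1}$, $\tau^{s(1+b)-b}$ and $\tau$, respectively. Thus (7) holds for small $\tau$. The negative statements follow from Theorem 2. ∎

**Remark 2.** Round-robin and try-once-discard scheduling with plain i.i.d. dropouts never amplify the error. They have order $1$ for every $P_{\rm s}>0$, by Proposition 1(ii) and (i), respectively. The thresholds matter for the error-amplifying protocols admitted by [1]. The bound (7) establishes the existence of a MATI and is not optimized numerically. □

## 6. Case Study: Linear Systems with Irreducible Protocols

Call a linear protocol *memoryless and irreducible* if it has one mode and the matrices $M(\upsilon)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^{n_e}$. An example is a scalar correction received with an i.i.d. finite-valued gain, $\hat y^+=\hat y+\upsilon(y-\hat y)$, for which $e^+=(1-\upsilon)e$. For these protocols, Assumption 2 can be removed.

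**Proposition 3.** Let the protocol be memoryless and irreducible with $s^*>0$, and fix a row of the table. Consider all linear loops with $A$ Hurwitz and $C(zI-A)^{-1}B\not\equiv0$. If $s^*>\sigma_{\rm c}$, a MATI exists for every one of them. If $s^*<\sigma_{\rm c}$, a MATI exists for none of them.

*Proof.* The first statement follows from Corollary 1. For the second, factor out the unobservable subspace of $(C,A)$. This gives a loop $(\bar A,\bar B,\bar C)$ of the same form, with $\bar A$ Hurwitz, $(\bar C,\bar A)$ observable and $\bar B\ne0$.

Both $\mathcal T$ and $\{e:\bar B\Pi_ne=0\text{ almost surely for all }n\}$ are proper invariant subspaces, so both equal $\{0\}$. Hence the reduced loop satisfies Assumption 2. Its state is a linear image of $x$, so its instability implies that of the original loop. ∎

## 7. Examples

### 7.1. A two-valued gain

Let $e$ be scalar, with $e^+=e/4$ on success and $e^+=4e$ on failure. For $0<P_{\rm f}<1/2$, we have $s^*=\log_4(P_{\rm s}/P_{\rm f})$. The conditions compare as follows.

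| Property | Condition |
|---|---|
| The protocol is stable in some moment | $P_{\rm f}<1/2$ |
| A MATI exists for deterministic timing | $P_{\rm f}<1/3$ |
| A MATI exists for causal timing and arbitrary $\tau_{\rm miati}$ | $P_{\rm f}<1/5$ |
| The second-moment condition of [1] holds | $P_{\rm f}<1/17$ |

By Proposition 3, neither $1/3$ nor $1/5$ can be increased for any stable linear loop with a nonzero transfer function.

### 7.2. Periodic transmission and the borderline

Let $e^+=0$ with probability $P_{\rm s}>0$, and $e^+=\lambda e$ otherwise, where $\lambda>1$. Theorem 1 applies if $P_{\rm f}\sqrt\lambda<1$. We show that its conclusion can fail whenever $P_{\rm f}\sqrt\lambda\ge1$, even with a constant period $T$.

Take $y=x$ and $\dot x=-x+\beta e$ with $\beta>0$. Over one period, $(x,e)$ is multiplied by the positive matrix
$$\begin{pmatrix}1-u&\beta u\\ u&1-\beta u\end{pmatrix},\qquad u:=\frac{1-\exp(-(1+\beta)T)}{1+\beta},$$
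which is of the type studied in [9]. Starting from $e=0$, a run of $n$ failures followed by a success multiplies $x$ by a factor $J_n\ge(1-u)^{n+1}$. For $n\ge1$,
$$J_n\ge(1-u)^{n+1}+\beta u^2\lambda^n(1-\beta u)^{n-1}.$$

Let $n_T$ be the least $n$ with $\beta u^2\lambda^n\ge2$. For small $T$, we have $J_{n_T}\ge2(1-u)^{n_T+1}$. This run has probability $P_{\rm s}P_{\rm f}^{n_T}\ge P_{\rm s}u\sqrt{\beta/(2\lambda)}$. The mean logarithmic growth per run is therefore at least
$$P_{\rm s}^{-1}\log(1-u)+P_{\rm s}u\sqrt{\beta/(2\lambda)}\,\log2 .$$
For a large fixed $\beta$, this is positive for all small $T$. The runs are i.i.d., so $x$ diverges almost surely. Thus, for this family and deterministic timing, all loops satisfying Assumption 1 have a MATI if and only if $P_{\rm f}\sqrt\lambda<1$.

### 7.3. Non-constant intervals are needed in Theorem 2

Take $\dot x=-\hat y$ and $y=x$. Let the protocol alternate between $e^+=me$, with $m$ i.i.d. and finite-valued, and $e^+=-e$. With a constant period $T$, one cycle starting just before the random update gives
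$$x\mapsto(1-2T+2T^2)x+2T^2me,\qquad e\mapsto-(1+2T+2T^2)me-2T^2x .$$

Suppose that $1/4<s^*<1/2$, and choose $s\in(1/4,s^*)$. Then $\mathbf E|m|^s<1$ and $T^{4s}=o(T)$. Hence $|x|^s+\kappa T^{2s}|e|^s$ contracts in the mean for a large constant $\kappa$ and all small $T$. Every sufficiently small constant period is stable, yet by Theorem 2 no MATI exists.

## 8. Conclusion

For exponentially stable Lipschitz loops and stable linear protocols, under an observability condition, the existence of a MATI is governed by the critical moment of the protocol. The threshold is $1/2$ for deterministic transmission times and rises to $1$ for causal ones. We have not settled equality at the thresholds in general, nor the converse for nonlinear protocols such as try-once-discard with random gains.

## Appendix A. Proof of Theorem 1

Write $V_k:=V(x_k)$ and $W_k:=W(\theta_k,e_k)$, and let $\mathfrak F_k$ be generated by $\upsilon_1,\dots,\upsilon_k$. Since $f$ is continuous, the inequality for $\nabla V$ extends to the Clarke derivative and so holds along flows.

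**Step 1: One transmission interval.** The quantity $V+|e|$ grows at rate at most $\beta+L$. By (7), it at most doubles during an interval. Hence $|e(t)-e_k|\le2L(t-t_k)(V_k+|e_k|)$ during the flow, and
$$V_{k+1}\le(e^{-\alpha T_k}+\beta LT_k^2)V_k+2\beta T_k|e_k|.$$
Take $s$-th powers, and use Definition 1 together with $K(2L\tau)^s\le1-\varrho^2=\varrho^2-\bar\rho$. This gives
$$V_{k+1}^s\le\big(e^{-\alpha sT_k}+(\beta L)^sT_k^{2s}\big)V_k^s+(2\beta T_k)^sW_k,$$
$$\mathbf E_kW_{k+1}\le\varrho^2W_k+K(2LT_k)^sV_k^s .$$

**Step 2: A supermartingale.** Put $\bar T_k:=T_k$ for deterministic timing and $\bar T_k:=\tau$ for causal timing. Define
$$c_k:=\frac{(2\beta)^s}{\varrho}\sum_{j\ge0}\varrho^j\bar T_{k+j}^s,\qquad d_k:=4K(4\beta L)^s\sum_{j\ge0}\varrho^jT_k^s\bar T_{k+j}^s,\qquad\mathcal U_k:=V_k^s+c_kW_k.$$
The weights $c_k$ are deterministic in both cases, and $(2\beta T_k)^s+\varrho^2c_{k+1}\le\varrho c_k$. Since $\varrho^2\ge1/2$ and $e^{-\alpha sT_k}\ge\varrho$, Step 1 yields
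$$\mathbf E_k\,\mathcal U_{k+1}\le\big(e^{-\alpha sT_k}+d_k/2\big)V_k^s+\varrho c_kW_k\le e^{-\alpha sT_k+d_k}\,\mathcal U_k .$$
Thus $\exp\big(\alpha st_n-\sum_{k<n}d_k\big)\,\mathcal U_n$ is a supermartingale.

**Step 3: Decay.** For deterministic timing, $T_k^sT_{k+j}^s\le\frac12\Delta(T_k+T_{k+j})$. For causal timing, $T_k^s\tau^s\le\Delta T_k$. In both cases,
$$\sum_{k<n}T_k^s\bar T_{k+j}^s\le\Delta(t_n+j\tau).$$
By (7), $\sum_{k<n}d_k$ is therefore at most $\alpha st_n/2$ plus a constant.

The weights $c_k$ are bounded above, and $c_k\ge(2\beta\tau_{\rm miati})^s$. It follows that $\mathbf E\big[e^{\alpha st_n/2}|(x_n,e_n)|^s\big]$ is at most a constant times $|\xi(0)|^s$. Bound the supremum in (8) by a sum over the intervals, and use Step 1 and $t_n\ge n\tau_{\rm miati}$. This proves (8), and UGASp follows from Markov's inequality. ∎

## Appendix B. Proof of Theorem 2

We randomize the intervals so that small bursts can barely decrease $\log|x|$, while large bursts increase it (Step 1). We then show that small bursts must be accompanied by large ones (Steps 2 and 3), and that bursts cannot be rare (Step 4).

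**Parameters.** Fix $s_1>\sigma/(1+\sigma)$ as in Proposition 2, and put
$$\chi_0:=\tfrac14(1-s_1/\sigma),\qquad\chi_*:=4^{-n_x}\chi_0 .$$
Fix $s_2\in(s_1,\sigma)$ with $s_2/\sigma>1-\chi_*$, and take $N_1,N_2,K,\gamma$ from Proposition 2. Fix $\eta\in(0,1/2]$ such that $(1+5\gamma)/(1+\eta)\ge1+4\gamma$ and $K\eta/(1-\eta)\le1/2$.

We will choose, in this order, a small $r_0\in(0,1)$, a large $a\ge4$, a large $R\ge4a$, and a small $\tau$. Constants in $O(\cdot)$ do not depend on these four parameters. Constants in $\tilde O(\cdot)$ may depend on $r_0,a,R$, but not on $\tau$. The symbol $o(1)$ refers to $\tau\to0$. All estimates are uniform in the state.

Put $\delta:=\tau_{\rm miati}$. Let $h:=\delta$ if $\sigma=1/2$, and $h:=\tau/a$ otherwise. Then $\epsilon:=h\delta$ equals $\delta^{1/\sigma}$ or $\delta^{1/\sigma}/a$, respectively. For small $\tau$ we have $\delta\le h\le\tau$, and $\delta/h=o(1)$ if $\sigma>1/2$.

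**Reduction.** We prove the conclusion of (i) for every loop such that $F$ has Lipschitz constant at most $\|DF(0,0)\|+1$ and, everywhere,
$$|f(x,e)-Ax-Be|\le\delta(|x|+|e|),\qquad\|DG(x)-C\|\le\delta.\tag{B.1}$$
This includes linear loops. It also implies (ii). Indeed, cutting off the nonlinear parts of $F$ and $G$ outside a small enough ball gives such a loop. The modified loop agrees with the original one on a smaller ball, which a diverging solution must leave.

Put $v_k:=f(x_k,e_k)$. Since $\hat y$ is constant during a flow, Grönwall's inequality gives, for small $\tau$,
$$\dot x(t_k+t)=v_k+O(t|v_k|),\qquad\tfrac34T_k|v_k|\le|x_{k+1}-x_k|\le\tfrac54T_k|v_k|.\tag{B.2}$$
The flow changes $e$ by $G(x_k)-G(x_{k+1})$.

**Random intervals.** For $d\in\{1,a\}$, let $1/U^{(d)}$ have the arcsine law on $[1/R,1/d]$. In the notation of (F2), $1/U^{(d)}\ge d^{-1}\sin^2\phi$. Hence
$$\mathbf P\{U^{(d)}>u\}\le\sqrt{d/u},\qquad\mathbf EU^{(d)}\le2\sqrt{dR}.$$
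By (F2), for every real $\zeta$,
$$\mathbf E\log|1+\zeta U^{(d)}|\ge\log\frac{1-\sqrt{d/R}}{1+\sqrt{d/R}}\ge-3\sqrt{d/R}.\tag{B.3}$$

Let $U\in[1,R]$ equal $U^{(a)}$ with probability $a^{-1/2}$, and $U^{(1)}$ otherwise. Then, for all vectors $p,w$,
$$\mathbf P\{U>u\}\le2u^{-1/2},\qquad\mathbf E|p+Uw|^{s_1}\ge(1-6R^{-1/2})|p|^{s_1}.\tag{B.4}$$
For the second inequality, project onto $p$ and use (B.3) and Jensen's inequality. Both bounds are independent of $a$.

Let $U_0,U_1,\dots$ be independent copies of $U$, independent of the channel. Let $\mathfrak F_k$ be generated by $\upsilon_1,\dots,\upsilon_k$ and $U_0,\dots,U_{k-1}$. Define
$$\omega_k:=\frac{x_k}{|x_k|},\qquad z_k:=\frac{he_k}{|x_k|},\qquad\nu_k:=\frac{h|v_k|}{|x_k|}=O(h+|z_k|),\qquad w_k:=-\epsilon CA\omega_k .$$
Put $\nu_*:=4/a$ and $I_k:=\mathbf 1\{\nu_k\ge\nu_*\}$. The timing is
$$T_k:=\begin{cases}\tau&\text{if }\sigma>1/2\text{ and }I_k=1,\\ \delta U_k&\text{otherwise}.\end{cases}$$
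It satisfies (3) for small $\tau$. Step 1 shows in particular that $x_k\ne0$ for all $k$, almost surely.

Call step $k$ *quiet* if $I_k=0$ and $|z_k|\le r_0$. Define its *activity* by
$$\mathcal A_k:=\begin{cases}|z_k|^{s_2}+|Q_{\theta_k}w_k|^{s_1}&\text{if step }k\text{ is quiet},\\ 1&\text{otherwise}.\end{cases}$$

**Step 1: Growth of $\log|x|$.** Let $D_k:=\min\{\log(|x_{k+1}|/|x_k|),\ \log(6R)\}$. We claim that $\mathbf E_kD_k^2=\tilde O(1)$ and
$$\mathbf E_kD_k\ge a^{-1/2}(\log2)\,I_k-O(R^{s_2-\sigma})\mathcal A_k-\tilde O(\delta).\tag{B.5}$$

Suppose first that $\sigma>1/2$. If $I_k=1$, then $T_k|v_k|\ge4|x_k|$, so $D_k\ge\log2$ by (B.2). If $I_k=0$, then $\nu_k<1$ and
$$|D_k|=\tilde O(\delta\nu_k/h)\le\tilde O(\delta)+o(1)\mathcal A_k .$$
The claim follows for small $\tau$.

Now let $\sigma=1/2$. Condition on the component $U^{(d)}$ from which $U_k$ is drawn. There are three cases.

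(a) If $d\nu_k\ge4$, then $D_k\ge\log2$ by (B.2).

(b) If $R\nu_k\le1/4$, then $D_k\ge-2U_k\nu_k$. Its mean is at least $-4\sqrt{dR}\,\nu_k$.

(c) Otherwise, $1/(4R)<\nu_k<4$, and the truncation in $D_k$ is inactive. Let $\varphi(u):=\langle\omega_k,x(t_k+\delta u)\rangle/|x_k|$ along the flow, for $0\le u\le R$. Then $D_k\ge\log|\varphi(U_k)|$. By (B.2), $\varphi(0)=1$ and $\varphi'=\zeta+O(\tau)$ for a constant $\zeta$ with $|\zeta|\le4$.

If $|\zeta|\le1/(2R)$, both $\varphi(u)$ and $1+\zeta u$ are at least $1/4$. Otherwise, both are monotone with slope at least $1/(4R)$ in modulus. Under the law of $U^{(d)}$, an interval of length $l$ has probability $\tilde O(\sqrt l)$. Hence the logarithms of the moduli of both functions have second moments $\tilde O(1)$. The two functions differ by $o(1)$, so the means of these logarithms differ by $o(1)$, uniformly. By (B.3), the mean of $D_k$ is at least $-4\sqrt{d/R}$.

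Average over the two components. If $I_k=1$, component $a$ falls under case (a) and contributes at least $a^{-1/2}\log2$. The total loss from cases (b) and (c) is at most
$$O(R^{-1/2})\min\{R\nu_k,1\}\le\tilde O(\delta)+O(R^{s_2-1/2})\min\{|z_k|,1\}^{s_2}.$$
This proves the claim.

**Step 2: Drift at quiet steps.** Fix a quiet step and omit its index. Put $q:=|x_{k+1}|/|x_k|$. By (B.1) and (B.2),
$$z_{k+1}=q^{-1}M_{k+1}(z+Uw+r),\qquad|r|=\tilde O(\delta)(\epsilon+|z|).$$
Since $s_1>\sigma/(1+\sigma)$, we have $\delta^{s_1}\epsilon^{s_1-\sigma}=o(1)$. Therefore
$$|r|^{s_2}\le|r|^{s_1}\le\tilde O(\delta^{s_1}\epsilon^{s_1-\sigma})(\epsilon+|z|)^{s_2}\le o(1)(\epsilon^{s_2}+|z|^{s_2}).\tag{B.6}$$

Let $\mathcal B$ be the event $|q-1|>\eta$. If $\sigma>1/2$, it is empty for small $\tau$. If $\sigma=1/2$, it implies $U>\eta/(2\nu)$. This is possible only if $\nu>\eta/(2R)$, and then $\nu=O(|z|)$ for small $\tau$. By (B.4), in both cases,
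$$\mathbf P_k(\mathcal B)=O(|z|^\sigma)\le O(r_0^{\sigma-s_2})|z|^{s_2}.\tag{B.7}$$

Choose $r_0$ so small that, for small $\tau$, all the values $N_i(\theta,z)$ and $N_i(\theta_{k+1},M_{k+1}(z+Uw+r))$ are at most $1$. Below, $\mathcal E$ denotes any term bounded by
$$\big(O(r_0^{\sigma-s_2})+o(1)\big)|z|^{s_2}+\tilde O(\epsilon^{s_2}).$$

Let $\bar N:=\mathbf E_kN_1(\theta,z+Uw)$. The form of $N_1$ and (B.4) give $\bar N\ge(1-6R^{-1/2})N_1(\theta,z)$. Subadditivity and $U\ge1$ give $\bar N\ge N_1(\theta,w)-N_1(\theta,z)$. Add these inequalities with weights $1+3\gamma$ and $\gamma$. For large $R$, we obtain
$$(1+4\gamma)\bar N\ge(1+\gamma)N_1(\theta,z)+\gamma N_1(\theta,w).$$

Outside $\mathcal B$, we have $q^{-s_1}\ge(1+\eta)^{-1}$. The outcome $\upsilon_{k+1}$ is independent of $U$ and $\mathfrak F_k$. Thus (4), (B.6) and (B.7) yield
$$\mathbf E_k\min\{1,N_1(\theta_{k+1},z_{k+1})\}\ge(1+4\gamma)\bar N-\mathcal E\ge N_1(\theta,z)+\gamma|Q_\theta z|^{s_1}+\gamma|Q_\theta w|^{s_1}-\mathcal E .$$
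Similarly, $q^{-s_2}\le(1-\eta)^{-1}$ outside $\mathcal B$, and $|Uw|=\tilde O(\epsilon)$. By (5), subadditivity and the choice of $\eta$,
$$\mathbf E_k\min\{1,N_2(\theta_{k+1},z_{k+1})\}\le N_2(\theta,z)-\tfrac12|z|^{s_2}+2K|Q_\theta z|^{s_1}+\mathcal E .$$

Define the bounded sequence
$$\Psi_k:=\min\{1,N_1(\theta_k,z_k)\}-\frac{\gamma}{2K}\min\{1,N_2(\theta_k,z_k)\}.$$
In its drift, the terms in $|Q_\theta z|^{s_1}$ cancel. Fix $r_0$ small enough to absorb the first part of $\mathcal E$. At quiet steps we then have
$$\mathbf E_k\Psi_{k+1}-\Psi_k\ge\frac{\gamma}{8K}\mathcal A_k-\tilde O(\epsilon^{s_2}).$$
At other steps the drift is at least $-2$. The increments of $\Psi_k$ telescope, so (F1) gives
$$\mathcal A_k\preceq O(1)\big(I_k+\mathbf 1\{|z_k|>r_0\}\big)+\tilde O(\epsilon^{s_2}).\tag{B.8}$$

**Step 3: Large errors reach the loop.** By Assumption 2(i) and compactness, there are $m$ and $c_1>0$ with the following property. For every $\theta$ and $e$, some sequence of $j\le m$ outcomes has a matrix product $\Pi$ with $|B\Pi e|\ge c_1|e|$. Fix $a$ so large that $\nu_*\le c_1r_0/4$ and $(1+20\nu_*)^m\le2$.

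Suppose that $|z_k|>r_0$. Consider the event that the sequence associated with $(\theta_k,e_k)$ occurs next and that $U_k,\dots,U_{k+j-1}\le16$. By (B.4), its conditional probability has a positive lower bound independent of the four parameters.

On this event, $I_{k+i}=1$ for some $0\le i\le j$. Suppose otherwise. Then (B.2) gives $|x_{k+i}|\le2|x_k|$ for $i\le j$, and hence $e_{k+j}=\Pi e_k+O(|x_k|)$. By (B.1), for small $\tau$,
$$\nu_{k+j}\ge\tfrac12\big[(c_1-O(\delta))|z_k|-O(h)\big]\ge c_1r_0/4\ge\nu_*,$$
which is a contradiction.

Thus $\mathbf 1\{|z_k|>r_0\}\le O(1)\,\mathbf E_k\sum_{i=0}^mI_{k+i}$. By (F1) and (B.8),
$$\mathcal A_k\preceq O(1)I_k+\tilde O(\epsilon^{s_2}).$$
Combine this with (B.5) and (F1). Since $a$ is fixed and $s_2<\sigma$, we can fix $R$ so large that, for some $c_2>0$ independent of $\tau$,
$$c_2\mathcal A_k-\tilde O(\delta^{s_2/\sigma})\preceq D_k.\tag{B.9}$$

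**Step 4: The activity cannot be small.** We claim that, for small $\tau$,
$$\liminf_n\frac1n\sum_{k<n}\mathcal A_k\ge\delta^{1-\chi_*}\quad\text{almost surely}.\tag{B.10}$$

Measure the deviation from the nominal flow by
$$\mu_k:=\min\{1,\ |x_{k+1}-\exp(\delta U_kA)x_k|/|x_k|\}.$$
At quiet steps, (B.1) and (B.2) give $\mu_k=\tilde O(\delta^2)(1+|z_k|/\epsilon)$. Since $\sigma\ge1/2$ and $\delta=\tilde O(\epsilon^\sigma)$, it follows that $\sqrt{\mu_k}=\tilde O(\delta+|z_k|^\sigma)$. Hence, at every step,
$$\sqrt{\mu_k}=\tilde O(\delta+\mathcal A_k).\tag{B.11}$$

For an integer $1\le p\le2/\delta$, put $t:=\delta\sum_{i<p}U_{k+i}$ and $S:=\sum_{i<p}\mu_{k+i}$. For any fixed matrix $Y$,
$$|Y\exp(tA)\omega_k|=\tilde O(|Y\omega_{k+p}|+S).\tag{B.12}$$
This is trivial if $S\ge1$, because $t\le2R$. If $S<1$, then $|x_{k+i}|=\tilde O(|x_k|)$ for $i\le p$. Summing the deviations gives $|x_{k+p}-\exp(tA)x_k|=\tilde O(S|x_k|)$, which proves (B.12).

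Put $Y_\theta:=Q_\theta CA$. Each fixed mode $\theta$ is visited within the next $|\Theta|$ steps with conditional probability bounded below. Apply (B.12) at that visit, take square roots, and use (F1). This gives
$$|Y_\theta\omega_k|^{1/2}\preceq\tilde O(1)\big(|Y_{\theta_k}\omega_k|^{1/2}+\sqrt{\mu_k}+\sqrt\delta\big).\tag{B.13}$$

Take a sample path on which (B.13) holds for every $\theta$ and (B.10) fails. Choose a subsequence of $n$ along which the averages of $\mathcal A_k$ are below $\delta^{1-\chi_*}$. Let $\langle X_k\rangle$ denote the upper limit of $\frac1n\sum_{k<n}X_k$ along this subsequence. By (B.11), $\langle\sqrt{\mu_k}\rangle=\tilde O(\delta^{1-\chi_*})$.

At every step, $\epsilon^{s_1}|Y_{\theta_k}\omega_k|^{s_1}\le\mathcal A_k$. Also $|Y_{\theta_k}\omega_k|^{1/2}=O(|Y_{\theta_k}\omega_k|^{s_1/2})$. The Cauchy–Schwarz inequality gives
$$\langle|Y_{\theta_k}\omega_k|^{1/2}\rangle=\tilde O(\delta^{(4\chi_0-\chi_*)/2})=\tilde O(\delta^{\chi_0}).$$
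By (B.13), $\langle|Y_\theta\omega_k|^{1/2}\rangle=\tilde O(\delta^{\chi_0})$ for every fixed $\theta$.

We now pass from $Y$ to $YA$. Suppose that $\langle|Y\omega_k|^{1/2}\rangle=\tilde O(\delta^\chi)$, where $4\chi_*\le\chi\le\chi_0$. Take $p:=\lceil\delta^{\chi-1}\rceil$, so that $\delta^\chi\le t\le2R\delta^\chi$. Expanding the exponential in (B.12) gives
$$|YA\omega_k|\le\tilde O(\delta^{-\chi})\big(|Y\omega_k|+|Y\omega_{k+p}|+S\big)+\tilde O(\delta^\chi).$$
Moreover, $\langle\sqrt S\rangle\le p\langle\sqrt{\mu_k}\rangle=\tilde O(\delta^{\chi-\chi_*})$. Taking square roots and averaging, we obtain
$$\langle|YA\omega_k|^{1/2}\rangle=\tilde O(\delta^{\chi/2-\chi_*})=\tilde O(\delta^{\chi/4}).$$
By induction, $\langle|Y_\theta A^j\omega_k|^{1/2}\rangle=\tilde O(\delta^{\chi_*})$ for all $\theta$ and all $j<n_x$.

On the other hand, $A$ is invertible. Assumption 2(ii) and the Cayley–Hamilton theorem therefore show that
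$$\sum_\theta\sum_{j<n_x}|Y_\theta A^j\omega|^{1/2}$$
has a positive minimum on the unit sphere. The constants above do not depend on the sample path, so this is a contradiction for small $\tau$. This proves (B.10).

**Step 5: Divergence.** Since $s_2/\sigma>1-\chi_*$, the error term in (B.9) is negligible compared with the bound in (B.10) when $\tau$ is small. Hence, almost surely and for all large $n$,
$$\log|x_n|\ge\frac{c_2}2\sum_{k<n}\mathcal A_k .$$
By the definition of the timing and (B.10), we also have
$$t_n\le nR\delta+\tau\sum_{k<n}\mathcal A_k\le3R\tau^{\chi_*}\sum_{k<n}\mathcal A_k .$$
Therefore $\liminf_n t_n^{-1}\log|x_n|\ge\tau^{-\chi_*/2}$ for small $\tau$.

This holds almost surely with respect to the joint law of $(U_k)$ and the channel. By Fubini's theorem, we can fix a sequence $(U_k)$ for which it holds almost surely with respect to the channel alone. The resulting timing is deterministic if $\sigma=1/2$, and causal otherwise. ∎
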